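# Testing Bayes Nets: When Is χ² Tolerance Free?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an identity tester for a Bayes net can tolerate a small χ² error at no extra cost in samples. It can for unstructured distributions (Acharya, Daskalakis and Kamath, NeurIPS '15) and for product distributions (Bhattacharyya, Gayen, Kandasamy and Vinodchandran, ALT '21). We show that tolerance remains free for Markov chains but has a polynomial price on trees. On a known $n$-node tree with a polylogarithmic alphabet, non-tolerant identity testing at constant distance takes $n^{1/2+o(1)}$ samples. Distinguishing $d_{\chi^2}(P,Q)\le 1/\log n$ from $d_{\rm TV}(P,Q)\ge 0.99$ can require $n^{2/3-\gamma}$ samples, for any fixed $\gamma>0$. The same separation holds for a Boolean reference net of in-degree two. The lower bound is built from nearly complete Ruzsa–Szemerédi graphs.

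## 1 Introduction

This paper studies how dependence between coordinates changes the cost of tolerant distribution testing. In *identity testing* we know a reference distribution $Q$, sample an unknown $P$, and must decide whether $P=Q$ or $P$ is $\epsilon$-far from $Q$. On a domain of size $k$ this takes $\Theta(\sqrt k/\epsilon^2)$ samples [Pan08, VV14]. A *tolerant* tester must also accept every $P$ close to $Q$. If closeness is measured in total variation, Hellinger distance or KL divergence, the cost becomes nearly linear in $k$ [DKW18]. Tolerance in χ² divergence is the exception: it costs only a constant factor [ADK15].

Bhattacharyya, Gayen, Kandasamy and Vinodchandran [BGKV21] found the same picture for product distributions on $\Sigma^n$. They gave a χ²-tolerant identity tester using $O(\sqrt{n|\Sigma|}/\epsilon^2)$ samples, which is optimal even without tolerance. They also gave a Hellinger-tolerant tester based on learning, and extended that second tester to Bayes nets.

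We ask about their first tester: *is χ² tolerance still free once the graph has edges?* The answer depends on the shape of the graph, even when every node has at most one parent.

### 1.1 Our Contributions

Throughout, $P$ and $Q$ are Bayes nets on the same known graph, $\ell=|\Sigma|\ge2$, and $0<\epsilon\le1$. *Identity testing with tolerance $\tau$* means deciding, with probability $2/3$, between
$$d_{\chi^2}(P,Q)\le\tau\epsilon^2\qquad\text{and}\qquad \sqrt2\,d_{\rm H}(P,Q)>\epsilon .$$
The case $\tau=0$ is non-tolerant testing.

**Table 1.** Sample complexity of identity testing. In the last two rows $\epsilon$ is constant and $\gamma>0$ is arbitrary. The lower bounds in the first two rows follow from [BGKV21].

| Model | Non-tolerant | χ²-tolerant |
|---|---|---|
| Product distributions [BGKV21] | $\Theta(\sqrt{n\ell}/\epsilon^2)$ | $\Theta(\sqrt{n\ell}/\epsilon^2)$ |
| Markov chains (Theorem 2.2) | $\Theta(\ell\sqrt n/\epsilon^2)$ | $\Theta(\ell\sqrt n/\epsilon^2)$ |
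| Trees, $\ell=\mathrm{polylog}\,n$ (Theorems 2.3, 2.4) | $n^{1/2+o(1)}$ | $\ge n^{2/3-\gamma}$ |
| One Boolean reference of in-degree 2 (Theorem 2.5) | $\le n^{1/2+o(1)}$ | $\ge n^{2/3-\gamma}$ |

**Where tolerance is free**

- We extend the χ²-tolerant tester of [BGKV21], with a smaller tolerance constant, to graphs of bounded width. These include inhomogeneous Markov chains of any fixed order.
- On every tree with $\ell=n^{o(1)}$, we achieve some tolerance $n^{-o(1)}$ with $n^{1/2+o(1)}/\epsilon^2$ samples. Neither result assumes a lower bound on the probabilities of $Q$.

**Where it is not**

- Our main result is the $n^{2/3-\gamma}$ lower bound on trees. A perturbation of small χ² divergence deletes a few values at internal nodes. This removes most visits to a hidden set of leaves, and the tester cannot recognize the visits that remain. Those leaves can then be altered completely without being noticed.
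- The same construction shows that the exponential dependence on width in our first tester is nearly optimal, even at in-degree one.

We do not determine the worst-case exponent of $n$ for constant tolerance on trees. It is at least $2/3$ by Theorem 2.4, and at most $1$ by the learning-based tester of [BGKV21].

### 1.2 Related Work

Canonne, Diakonikolas, Kane and Stewart [CDKS17] gave a non-tolerant tester using $O(2^{d/2}\sqrt n/\epsilon^2)$ samples for Boolean nets of in-degree $d$ on a known graph. It requires a *balanced* reference, whose conditional probabilities and parent configurations are not too rare. Daskalakis and Pan [DP17] need no balance and use $\tilde O(\ell^{3(d+1)/4}n/\epsilon^2)$ samples. For unknown graphs the cost is at least linear in $n$ [CDKS17]; see [CPSY26] for recent upper bounds. The price of total variation tolerance for unstructured distributions is studied in [CJKL22].

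The $\Omega(n/\log n)$ lower bounds of [BGKV21] concern KL tolerance or two unknown distributions. We know of no earlier separation between χ²-tolerant and non-tolerant identity testing for Bayes nets.

Dense graphs that decompose into large induced matchings go back to Ruzsa and Szemerédi [RS78]. They have been used for other testing lower bounds, such as monotonicity over posets [FLN+02]. Lemma 4.1 is a regular version of the geometric construction of Alon, Moitra and Sudakov [AMS12], and its proof follows theirs.

Two ingredients of our testers also have precedents. The inner product of two sample means is the statistic used for Gaussian mean testing in [DKP23]. Lemma 3.5 is a version of the classical comparison between Hellinger distance and the Hellinger process [JS03].

## 2 Preliminaries and Formal Statements of Results

Logarithms are to base 2. We use
$$d_{\rm TV}(P,Q)=\tfrac12\sum_x|P(x)-Q(x)|,\quad d_{\rm H}^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)},\quad d_{\chi^2}(P,Q)=\sum_x\frac{P(x)^2}{Q(x)}-1 .$$

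**Fact 2.1** (folklore). We have $d_{\rm TV}\le\sqrt2\,d_{\rm H}\le\sqrt{d_{\chi^2}}$. The quantity $1+d_{\chi^2}$ is multiplicative over independent components. For every function $f$,
$$|\mathrm E_Pf-\mathrm E_Qf|\le\sqrt{d_{\chi^2}(P,Q)\,\mathrm E_Qf^2}.$$

Nodes are numbered $1,\dots,n$ in a topological order. The nets $P$ and $Q$ are given by conditional distributions $p_i(\cdot\mid x_{{\rm pa}(i)})$ and $q_i(\cdot\mid x_{{\rm pa}(i)})$, specified for all parent values. We write $\mathrm E_p$ and $\mathrm E_q$ for the average over $x_i$ under these conditionals, with $x_{<i}$ fixed.

Trees are directed away from the root. A net on a forest is also a net on a tree: join the roots by edges that the conditionals ignore.

The *width* of a topological order is
$$\max_i\,\bigl|\{j<i:\ j\text{ has a child numbered at least } i\}\bigr|.$$
Product distributions have width $0$, and Markov chains of order $w$ have width at most $w$. A forest of depth $T$ has width at most $T$ in depth-first order.

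### 2.1 Formal Statements of Main Results

We begin with the upper bounds, in which $c>0$ is an absolute constant.

**Theorem 2.2** ($d_{\chi^2}$-versus-$d_{\rm H}$ identity tester for bounded width). *Given a topological order of width $w$, identity testing with tolerance $c$ takes $O(\sqrt{n\ell^{w+1}}/\epsilon^2)$ samples.*

This is optimal for Markov chains of fixed order $w$. Such chains include all products of independent blocks of $w+1$ variables, and uniformity testing of products on $[L]^{n'}$ needs $\Omega(\sqrt{n'L}/\epsilon^2)$ samples [BGKV21].

**Theorem 2.3** ($d_{\chi^2}$-versus-$d_{\rm H}$ identity tester for trees). *For every integer $t\ge1$, identity testing on a known tree with tolerance $c/(t\,n^{1/t})$ takes*
$$O\!\left(t\,n^{1/t}\sqrt{n\ell^{t+1}}\big/\epsilon^2\right)$$
*samples. Here $\ell$ may be any bound on the number of values that a variable takes with positive probability under $Q$. In particular, if $\ell=n^{o(1)}$, non-tolerant testing takes at most $n^{1/2+o(1)}/\epsilon^2$ samples.*

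The lower bounds show that more tolerance can cost polynomially more.

**Theorem 2.4** ($d_{\chi^2}$-versus-$d_{\rm TV}$ lower bound for trees). *For every $\gamma>0$ there is $C$ such that the following holds for each fixed $a\ge1$ and all large $n$. There is a net $Q$ on an $n$-node tree, with $\ell\le(\log n)^{Ca}$, for which distinguishing $d_{\chi^2}(P,Q)\le(\log n)^{-a}$ from $d_{\rm TV}(P,Q)\ge0.99$ requires $n^{2/3-\gamma}$ samples. This holds when $P$ is promised to be a net on the same tree.*

**Theorem 2.5** (separation for Boolean nets). *For every $\gamma>0$ and all large $n$, there is a net $Q$ on $\{0,1\}^n$ of in-degree two with the following properties, for $P$ on the same graph.*

1. *Non-tolerant identity testing against $Q$ takes at most $n^{1/2+o(1)}/\epsilon^2$ samples.*
2. *Distinguishing $d_{\chi^2}(P,Q)\le1/\log n$ from $d_{\rm TV}(P,Q)\ge0.99$ requires $n^{2/3-\gamma}$ samples.*

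## 3 Tolerant Testers

Both upper bounds come from one algorithm, which compares the conditionals of $P$ and $Q$ within chosen *contexts*. We reduce its soundness to the existence of a potential function and then construct two potentials.

### 3.1 A Generic $d_{\chi^2}$-Tolerant Identity Tester

Fix $0<\delta\le1$ and contexts $C_i$ with ${\rm pa}(i)\subseteq C_i\subseteq[i-1]$. Write $Q_i(u,a)=Q(X_{C_i}=u,X_i=a)$. A *cell* is a triple $(i,u,a)$ with $Q_i(u,a)>0$. Let $D$ be the number of cells.

For $x\in\Sigma^n$, let $\nu(x)$ be the first $i$ such that
$$\sum_{j\le i}\frac1{Q_j(x_{C_j},x_j)}>\frac D\delta ,$$
where $1/0=\infty$. Put $\nu(x)=\infty$ if there is no such $i$. Define $\psi(x)\in\mathbb R^D$ by
$$\psi_{i,u,a}(x)=\mathbf 1[i<\nu(x)]\;\mathbf 1[x_{C_i}=u]\;\frac{\mathbf 1[x_i=a]-q_i(a\mid u)}{\sqrt{Q_i(u,a)}} .$$
For $i<\nu(x)$, the coordinates belonging to node $i$ have squared norm
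$$\frac{1/q_i(x_i\mid x_{C_i})-1}{Q(X_{C_i}=x_{C_i})}\le\frac1{Q_i(x_{C_i},x_i)}.$$
Hence $\|\psi(x)\|^2\le D/\delta$ for every $x$.

> **Algorithm 1.** Given $Q$, the contexts, $\delta$, and samples from $P$:
> 1. Estimate $P(\nu\le n)$ from $O(1/\delta)$ samples. Output "no" if the estimate exceeds $3\delta$.
> 2. Repeat a constant number of times: average $\psi$ over two fresh batches of $O(\sqrt D/\delta)$ samples, obtaining $\bar\psi$ and $\bar\psi'$. Output "no" if $|\langle\bar\psi,\bar\psi'\rangle|\ge50\delta$.
> 3. Output "yes".

**Lemma 3.1.** *If $d_{\chi^2}(P,Q)\le\delta$, then $P(\nu\le n)\le2\delta$, $\|\mathrm E_P\psi\|^2\le9\delta$, and $\|\mathrm E_P\psi\psi^\top\|_F\le6\sqrt D$.*

*Proof.* The sum defining $\nu$, taken over all $n$ nodes, has mean $D$ under $Q$. So $Q(\nu\le n)\le\delta$, and Fact 2.1 gives the first claim.

For a unit vector $\beta$, put $f_i(u,a)=\beta_{i,u,a}/\sqrt{Q_i(u,a)}$ and $F_i=f_i-\mathrm E_qf_i$. Under $Q$, the $F_i$ are martingale differences with $\sum_i\mathrm E_QF_i^2\le1$, and
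$$\langle\beta,\psi\rangle=\sum_{i\le\min(\nu,n)}F_i-F_\nu\mathbf 1[\nu\le n].$$
Each of these two terms has second moment at most $1$. The first has mean zero. By Cauchy–Schwarz, the mean of the second is at most $\sqrt\delta$ in absolute value. Therefore
$$\|\mathrm E_Q\psi\|\le\sqrt\delta,\qquad \mathrm E_Q\psi\psi^\top\preceq4I .$$
Fact 2.1 now gives $\|\mathrm E_P\psi\|\le3\sqrt\delta$.

Finally, let $W$ be a matrix with $\|W\|_F=1$. Then $\mathrm E_Q\,\psi^\top W\psi\le4\sqrt D$, and
$$\mathrm E_Q(\psi^\top W\psi)^2\le(D/\delta)\,\mathrm E_Q\|W\psi\|^2\le4D/\delta .$$
By Fact 2.1, $\mathrm E_P\,\psi^\top W\psi\le6\sqrt D$. ∎

The next lemma is proved in the Appendix. Its second part needs no assumption on the covariance.

**Lemma 3.2.** *With suitable constants, each of the following holds with probability at least $5/6$.*

1. *If $\|\mathrm E_P\psi\|^2\le9\delta$ and $\|\mathrm E_P\psi\psi^\top\|_F\le6\sqrt D$, Step 2 does not reject.*
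2. *If $\|\mathrm E_P\psi\|^2\ge100\delta$, Step 2 rejects.*

For soundness, let $\rho_i=d_{\rm H}^2\bigl(p_i(\cdot\mid x_{{\rm pa}(i)}),q_i(\cdot\mid x_{{\rm pa}(i)})\bigr)$, a function of $x_{{\rm pa}(i)}$.

**Definition 3.3.** A *potential* of value $g>0$ and height $A\ge1$ is a sequence of functions $Z_i:\Sigma^i\to[0,A]$, for $0\le i\le n$, such that:

- $Z_0=g$ and $Z_n=0$;
- $Z_i-Z_{i-1}$ depends only on $(x_{C_i},x_i)$;
- $\mathrm E_qZ_i=Z_{i-1}-\alpha_i\rho_i$ for some function $\alpha_i(x_{C_i})\in[0,1]$.

The potential may depend on $P$, since the algorithm never uses it.

**Lemma 3.4.** *Algorithm 1 uses $O(\sqrt D/\delta)$ samples. With probability at least $2/3$, it accepts if $d_{\chi^2}(P,Q)\le\delta$, and it rejects if there is a potential with $g/A\ge2000\,\delta$.*

*Proof.* By a Chernoff bound, Step 1 distinguishes $P(\nu\le n)\le2\delta$ from $P(\nu\le n)\ge4\delta$ with probability $5/6$. Acceptance thus follows from Lemmas 3.1 and 3.2. For rejection we may assume $P(\nu\le n)<4\delta$.

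Let $\theta_i=\sqrt{p_i}/(\sqrt{p_i}+\sqrt{q_i})$, evaluated at $x_i$, with $0/0=1/2$. Then
$$\mathrm E_p\theta_i-\mathrm E_q\theta_i=\sum_a\sqrt{p_i(a)}\Bigl(\sqrt{p_i(a)}-\sqrt{q_i(a)}\Bigr)=\rho_i,\qquad \mathrm{Var}_q\,\theta_i\le \mathrm E_q(\theta_i-\tfrac12)^2\le\rho_i/2 .$$
Define
$$F_i=\alpha_i(\theta_i-\mathrm E_q\theta_i)-(Z_i-\mathrm E_qZ_i).$$
This is a function of $(x_{C_i},x_i)$, and it satisfies
$$|F_i|\le2A,\qquad \mathrm E_qF_i=0,\qquad \mathrm E_pF_i=Z_{i-1}-\mathrm E_pZ_i .$$
Set $\beta_{i,u,a}=F_i(u,a)\sqrt{Q_i(u,a)}$, so that $\langle\beta,\psi\rangle=\sum_{i<\nu}F_i$. The event $\{\nu\ge i\}$ is determined by $x_{<i}$, so telescoping gives
$$\mathrm E_P\sum_{i\le\min(\nu,n)}F_i=g-\mathrm E_PZ_{\min(\nu,n)}\ge g-A\,P(\nu\le n).$$
Removing the term $F_\nu$ leaves $\mathrm E_P\langle\beta,\psi\rangle\ge g-3A\,P(\nu\le n)\ge g/2$.

It remains to bound $\|\beta\|$. Telescoping under $Q$ gives $\sum_i\mathrm E_Q\alpha_i\rho_i=g$. The function $\Phi(z)=z(2A-z)$ increases on $[0,A]$, so
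$$\mathrm{Var}_qZ_i=\Phi(\mathrm E_qZ_i)-\mathrm E_q\Phi(Z_i)\le\Phi(Z_{i-1})-\mathrm E_q\Phi(Z_i).$$
Hence $\sum_i\mathrm E_Q\mathrm{Var}_qZ_i\le\Phi(g)\le2Ag$. It follows that
$$\|\beta\|^2=\sum_i\mathrm E_QF_i^2\le g+4Ag\le5Ag .$$
Thus $\|\mathrm E_P\psi\|^2\ge g/(20A)\ge100\delta$, and Lemma 3.2 applies. ∎

Both of our potentials will have value at least
$$\xi=1-\mathrm E_Q\prod_{i=1}^n(1-\rho_i).$$

**Lemma 3.5.** *We have $d_{\rm H}^2(P,Q)\le12\,\xi$. In particular, $\sqrt2\,d_{\rm H}(P,Q)>\epsilon$ implies $\xi>\epsilon^2/24$.*

*Proof.* Write $H=d_{\rm H}(P,Q)$ and $V_i=\prod_{j\le i}(1-\rho_j)$. Let
$$J_i=\sum_{x_{\le i}}\sqrt{P(x_{\le i})Q(x_{\le i})}\;V_i .$$
Then $J_0=1$ and $J_n\le1-H^2$. Summing over $x_i$ produces a second factor $1-\rho_i$, so
$$J_{i-1}-J_i\le2\sum_{x_{<i}}\sqrt{P(x_{<i})Q(x_{<i})}\;V_{i-1}\rho_i .$$
Sum over $i$ and apply Cauchy–Schwarz, using $\sum_iV_{i-1}\rho_i=1-V_n$. This gives $H^2\le2\sqrt{\xi\xi'}$, where $\xi'=\mathrm E_P(1-V_n)$.

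The triangle inequality for the vectors $\sqrt{P(1-V_n)}$ and $\sqrt{Q(1-V_n)}$ gives $\sqrt{\xi'}\le\sqrt\xi+\sqrt2H$. Therefore $H^2\le2\xi+2\sqrt{2\xi}\,H\le6\xi+H^2/2$. ∎

### 3.2 $d_{\chi^2}$-vs-$d_{\rm H}$ Tester for Bounded Width

*Proof of Theorem 2.2.* Let $C_i$ be the set in the definition of width, so that $D\le n\ell^{w+1}$. Put
$$Z_i(x_{\le i})=1-\mathrm E\prod_{j>i}(1-\rho_j),$$
where the coordinates after $i$ are generated by the conditionals of $Q$.

For $i<n$, the function $Z_i$ depends only on $x_{C_{i+1}}$, and $C_{i+1}\subseteq C_i\cup\{i\}$. Also $Z_{i-1}=\mathrm E_qZ_i+(1-\mathrm E_qZ_i)\rho_i$. So in the far case this is a potential of value $\xi>\epsilon^2/24$ and height $1$. Apply Lemma 3.4 with $\delta=\epsilon^2/48000$. ∎

### 3.3 $d_{\chi^2}$-vs-$d_{\rm H}$ Tester for Trees

On a tree, the preceding potential may depend on many ancestors of a node. We keep only $t$ of them and pay for this in height.

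*Proof of Theorem 2.3.* Let $\Delta=n^{1/t}$. The *class* of a node is the least $j\ge1$ such that its subtree has at most $\Delta^j$ nodes. A child, and the edge leading to it, is *heavy* if it has the class of its parent, and *light* otherwise. A path from the root has at most $t-1$ light edges.

Let $L(v)$ count the nodes that are reachable from $v$ along heavy edges and have no heavy child. These nodes have disjoint subtrees and the same class as $v$. Hence
$$L(v)=\max\Bigl(1,\sum_{u\text{ heavy child of }v}L(u)\Bigr)\le\Delta .$$

Order the nodes depth first, visiting light children before heavy ones. Let $C_v$ consist of the parent of $v$ and the upper endpoints of the light edges between the root and $v$. Then $|C_v|\le t$, so $D\le n\ell^{t+1}$. Only values of positive $Q$-probability contribute to $D$.

*The potential.* Let $b$ denote the value of $v$, and $a$ the value of its parent. Working up from the leaves, define
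$$G_v(b)=\sum_{u\text{ heavy}}\bar G_u(b)+\omega_v(b)\sum_{u\text{ light}}\bar G_u(b),\qquad \bar G_v(a)=\mathrm E_qG_v+\lambda_v(a)\rho_v(a),$$
where $u$ runs over the children of $v$. In each formula, the coefficient $\omega_v(b)$ or $\lambda_v(a)$ is the largest number in $[0,1]$ that makes the right side at most $1$. It is $0$ if there is no such number.

If the first term of a formula is $y$ and its unweighted second term is $z$, the result is $\max(y,\min(1,y+z))$. So the weighted second term is at most $1$, and by induction $G_v,\bar G_v\le L(v)$.

Let $W_v$ be the product of $\omega_u(x_u)$ over the upper endpoints $u$ of the light edges between the root and $v$. Call $v$ *pending* at time $i$ if $v>i$ and either $v$ is the root or ${\rm pa}(v)\le i$. Put
$$Z_i=\sum_{v\text{ pending at time }i}W_v\,\bar G_v(x_{{\rm pa}(v)}).$$
Then $Z_0=\bar G_{\rm root}$, $Z_n=0$, and
$$Z_i-Z_{i-1}=W_i\bigl(G_i(x_i)-\bar G_i(x_{{\rm pa}(i)})\bigr).$$
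So the last two conditions of Definition 3.3 hold with $\alpha_i=W_i\lambda_i$.

*Its value.* Let $\bar\xi_v(a)=1-\mathrm E\prod_j(1-\rho_j)$, where $j$ ranges over the subtree of $v$, generated under $Q$ from the parent value $a$. Let $\xi_v(b)=1-\prod_u(1-\bar\xi_u(b))$, the product being over the children of $v$. Conditional independence of the child subtrees gives
$$\xi_v\le\min\Bigl(1,\sum_u\bar\xi_u\Bigr),\qquad \bar\xi_v\le\min(1,\mathrm E_q\xi_v+\rho_v).$$
By induction, $G_v\ge\xi_v$ and $\bar G_v\ge\bar\xi_v$. Hence $Z_0\ge\xi$.

*Its height.* We have $Z_0\le\Delta$. For $i\ge1$, every pending node is a child of a node on the path from the root to $i$. Split this path into at most $t$ segments by class, and consider a segment with top node $s$.

- The pending heavy children of its nodes have disjoint subtrees and are reachable from $s$ along heavy edges. They contribute at most $L(s)\le\Delta$.
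- Because light children are visited first, only the last node of the segment can have pending light children. They contribute at most $1$.

Thus $Z_i\le t(\Delta+1)\le2t\Delta$.

Lemmas 3.4 and 3.5 now apply with $\delta=\epsilon^2/(96000\,t\Delta)$. For the last sentence of the theorem, take $t=\lceil\sqrt{\log n/\log\ell}\,\rceil$. ∎

## 4 Lower Bounds

We need an almost complete bipartite graph whose edges split into few induced matchings. The following is the construction of [AMS12], carried out modulo $b$ so that the graph is regular.

**Lemma 4.1.** *Let $b\ge2$ and $s\ge1$ be integers, and put $N=b^s$ and $k=15^sN$. There are a set $E\subseteq[N]\times[N]$ and a coloring $f:E\to[k]$ with the following properties.*

1. *Every vertex on either side has degree exactly $(1-\eta)N$, where $\eta\le2e^{-8s/b^4}$.*
2. *If $(x,h),(x',h')\in E$ have the same color and $(x,h')\in E$, then $(x,h)=(x',h')$.*

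*Proof.* Identify $[N]$ with $\{0,\dots,b-1\}^s$. Let $y(x,h)$ be the integer vector in $(-b/2,b/2]^s$ congruent to $h-x$ modulo $b$. It is a shortest vector in its residue class. Let $\mu$ be the mean of $\|y\|^2$, and define
$$E=\bigl\{(x,h):\ \bigl|\,\|y(x,h)\|^2-\mu\,\bigr|\le s/2\bigr\}.$$
If either argument is fixed and the other is uniform, then $y$ is uniform. So $\|y\|^2$ is a sum of $s$ independent terms in $[0,b^2/4]$, and Hoeffding's inequality gives (1).

The number of integer vectors of squared length at most $s$ is at most $e^s(\sum_{j\in\mathbb Z}e^{-j^2})^s\le5^s$. Greedy coloring therefore gives $\zeta:[N]\to[5^s]$ such that distinct points at squared distance at most $s$ have different colors. Put
$$f(x,h)=\bigl(2x+y(x,h),\ \zeta(x)\bigr).$$
This takes at most $(3b)^s5^s=k$ values.

For (2), write $y=y(x,h)$ and $y'=y(x',h')$. Equality of colors gives $y-y'=2(x'-x)$. So $(y+y')/2=y'+x'-x$ is an integer vector congruent to $h'-x$. By the parallelogram law,
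$$\mu-\frac s2\le\|y(x,h')\|^2\le\frac{\|y\|^2+\|y'\|^2}2-\|x-x'\|^2\le\mu+\frac s2-\|x-x'\|^2 .$$
Thus $\|x-x'\|^2\le s$. Since $\zeta(x)=\zeta(x')$, we get $x=x'$, then $y=y'$, and then $h=h'$. ∎

Let $L_u$ and $R_u$ be the sets of left and right endpoints of the edges of color $u$.

**Corollary 4.2.** *The map $f$ is injective in each argument. If $(x,h)\in E$, then $u=f(x,h)$ is the only color with $x\in L_u$ and $h\in R_u$.*

*Proof.* Injectivity is property (2) with $x=x'$ or $h=h'$. For the second claim, apply (2) to an edge of color $u$ at $x$ and an edge of color $u$ at $h$. ∎

### 4.1 Hardness of $d_{\chi^2}$-vs-$d_{\rm TV}$ Identity Testing on Trees

Fix a depth $T\ge1$, a number of trees $B$, and a rate $0<\Lambda\le B$. Put $M=N^T$ and $\pi=\Lambda/B$. We assume
$$B\ge M^2,\qquad \eta\le\frac1{2T\log M}.\tag{1}$$
In particular $(1-\eta)^T\ge1-T\eta\ge1/2$.

The graph is a forest of $B$ complete $k$-ary trees of depth $T$. Within a tree, nodes are words over $[k]$ of length at most $T$. The alphabet is $[N]\cup\{\bot\}$, and at the leaves two symbols of $[N]$ serve as the signs $\pm1$. A node is *active* if its value is not $\bot$.

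**Definition 4.3** (three nets on one tree).

- Under $Q_0$, the root is active with probability $\pi$. The child $vu$ of $v$ is active exactly when the value of $v$ lies in $L_u$. An active internal node is uniform on $[N]$, and an active leaf is a uniform sign.
- Let $h\in[N]^T$. Call the node $u_1\cdots u_j$ *marked* if $h_i\in R_{u_i}$ for all $i\le j$; the root is always marked. The net $P_h$ differs from $Q_0$ in one respect: an active marked node of depth $j<T$ is uniform on $\{x:(x,h_{j+1})\in E\}$.
- Let $\sigma$ assign a sign to every leaf. The net $P_{h,\sigma}$ differs from $P_h$ in one respect: an active marked leaf $v$ takes the value $\sigma_v$.

The reference $Q$ is the product of $B$ copies of $Q_0$. A *yes-instance* uses some $P_h$ on each tree, and a *no-instance* uses some $P_{h,\sigma}$ on each tree. All of these are Bayes nets on the same forest.

Consider an outcome of $Q_0$ with an active root. Call it *consistent with $h$* if every active marked node of depth $j<T$ has a value $x$ with $(x,h_{j+1})\in E$. By Corollary 4.2, each such node then has exactly one active marked child. The active marked nodes therefore form a single path from the root to a leaf, which we call the *spine*. If the internal nodes of the spine have values $x_1,\dots,x_T$, its leaf is
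$$f(x_1,h_1)\,f(x_2,h_2)\cdots f(x_T,h_T).\tag{2}$$
Since the spine has $T$ internal nodes,
$$\frac{P_h}{Q_0}=\begin{cases}1&\text{if the root is inactive,}\\(1-\eta)^{-T}&\text{if the outcome is consistent with }h,\\0&\text{otherwise.}\end{cases}\tag{3}$$

**Lemma 4.4.** *Every yes-instance satisfies $d_{\chi^2}(P,Q)\le e^{2\Lambda T\eta}-1$. Every no-instance satisfies $d_{\rm TV}(P,Q)\ge1-e^{-\Lambda/4}$ and $d_{\rm H}^2(P,Q)\ge1-e^{-\Lambda/8}$.*

*Proof.* By (3), $d_{\chi^2}(P_h,Q_0)=\pi\bigl((1-\eta)^{-T}-1\bigr)\le2\pi T\eta$. Multiplicativity gives the first claim.

Under $Q_0$, the outcome is consistent with $h$ and its spine leaf $v$ shows $-\sigma_v$ with probability $\pi(1-\eta)^T/2\ge\pi/4$. Under $P_{h,\sigma}$ this never happens. So the support of a no-instance has $Q$-probability at most $(1-\pi/4)^B\le e^{-\Lambda/4}$. This gives the bound on $d_{\rm TV}$, and Cauchy–Schwarz gives the bound on $d_{\rm H}$. ∎

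The next lemma is the main step.

**Lemma 4.5.** *Choose $h$ and $\sigma$ uniformly and independently for each tree. If $m\le M\sqrt B/(20\Lambda)$, then the laws of $m$ samples from the random yes-instance and from the random no-instance are within total variation distance $1/4$.*

*Proof.* Both laws are products over the trees, so consider one tree. Let $Y$ record the values of its internal nodes in all $m$ samples, and let $S$ record the signs of all active leaves. Let $r\sim\mathrm{Bin}(m,\pi)$ be the number of samples in which the root is active. The pair $(h,Y)$ has the same law in the two experiments. In the yes-experiment, $S$ is uniform given $Y$.

*The internal nodes say little about $h$.* By (3), the posterior of $h$ given $Y$ is uniform on the vectors consistent with all $r$ active samples. Choose such a vector one coordinate at a time. Once $h_1,\dots,h_j$ are fixed, each active sample has a unique active marked node of depth $j$. The value of that node excludes $\eta N$ choices of $h_{j+1}$.

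If $r\le\log M$, condition (1) therefore leaves at least $(1-r\eta)^TM\ge M/2$ consistent vectors. If $r>\log M$, then $2^r/M>1$. In both cases, for $r\ge1$,
$$\max_h\Pr[h\mid Y]\le2^r/M.\tag{4}$$

*Different values of $h$ affect different signs.* In the no-experiment, let $g_h$ be the density of $S$ given $(Y,h)$, relative to uniform signs. Its only effect is that samples with the same spine leaf must show the same sign at that leaf. Say there is a *collision* if two samples share a spine leaf. Then, with the expectation taken over uniform signs,
$$\mathrm E\,g_h^2-1\le2^r\,\mathbf 1[\text{collision}].$$

Now let $h\ne h'$ both be consistent with $Y$. In every active sample, their spine leaves differ. Otherwise the two spines would be the same path with the same values, and (2) together with injectivity in the second argument would give $h=h'$. So $g_h$ and $g_{h'}$ depend on disjoint sets of coordinates of $S$, and $\mathrm E\,g_hg_{h'}=1$.

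By (4), the χ² divergence between the two conditional laws of $S$ given $Y$ is therefore
$$\sum_h\Pr[h\mid Y]^2\,(\mathrm E\,g_h^2-1)\le\frac{4^r}M\,\Pr[\text{collision}\mid Y].$$

*Collisions are rare.* Condition on $h$ and on which roots are active. The spine values $(x_1,\dots,x_T)$ of the active samples are independent and uniform on a set of size $(1-\eta)^TM\ge M/2$. By (2) and injectivity in the first argument, the spine leaf determines these values. Hence $\Pr[\text{collision}\mid r]\le r(r-1)/M$.

Since $Y$ has the same law in both experiments, the χ² divergence for one tree is the average of the conditional divergences. It is at most
$$\frac{\mathrm E[r(r-1)4^r]}{M^2}\le\frac{16(m\pi)^2e^{3m\pi}}{M^2}\le\frac{0.05}B,$$
because $m\pi\le M/(20\sqrt B)\le1/20$. Over all $B$ trees the divergence is at most $e^{0.05}-1<1/16$. Fact 2.1 completes the proof. ∎

*Proof of Theorem 2.4.* Put $\kappa=\log15/\log b$, so that $k=N^{1+\kappa}$. Choose $b=b(\gamma)$ so that $2/(3+\kappa)>2/3-\gamma/2$. Choose the least $s$ for which the bound of Lemma 4.1 gives $\eta\le(\log n)^{-a-3}$. Then $\ell=N+1\le(\log n)^{Ca}$ for some $C=C(\gamma)$.

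Let $T$ be the largest integer with $2N^{(3+\kappa)T}\le n$, and take $B=M^2$ and $\Lambda=20$. The forest has at most $2Bk^T\le n$ nodes. Pad it with constant nodes and join the roots to obtain an $n$-node tree. Since $T\le\log M\le\log n$, condition (1) holds for large $n$.

By Lemma 4.4, yes-instances have $d_{\chi^2}\le(\log n)^{-a}$, and no-instances have $d_{\rm TV}\ge1-e^{-5}>0.99$. A tester with success probability $2/3$ separates the two sample laws by at least $1/3$. By Lemma 4.5, it needs more than $M^2/400$ samples. Finally, $M\ge(n/2)^{1/(3+\kappa)}/N$, so $M^2/400\ge n^{2/3-\gamma}$ for large $n$. ∎

**Remark (the dependence on width is nearly optimal).** Take instead $B=\lfloor n/(2k^T)\rfloor$ and $\Lambda=8\epsilon^2$, subject to (1). By Lemmas 4.4 and 4.5, identity testing with tolerance $O(T\eta)$ on forests of depth $T$ needs
$$\Omega\!\left(\sqrt{n(\ell-1)^{(1-\kappa)T}}\big/\epsilon^2\right)$$
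samples, where $\kappa$ can be made arbitrarily small. On the same forests, Theorem 2.2 gives $O(\sqrt{n\ell^{T+1}}/\epsilon^2)$.

**Remark (the alphabet cannot be much smaller).** Fix $a\ge2$, and apply Theorem 2.3 with $t=\lceil\log n/((a-1)\log\log n)\rceil$. For $\ell\le(\log n)^{Ca}$, this solves the problem of Theorem 2.4 with $n^{1/2+C+o(1)}$ samples. So the exponent tends to $1/2$ as $C\to0$, while it is at least $2/3-o(1)$ as $C\to\infty$.

### 4.2 Hardness for Boolean Nets of In-Degree Two

*Proof of Theorem 2.5.* We encode a net on an $n_0$-node tree over $\Sigma=[\ell]$ by bits. For each node $v$ and all $a,b\in[\ell]$, introduce
$$I_{v,b}=\mathbf 1[X_v=b],\qquad Y_{v,a,b}=\mathbf 1[X_{{\rm pa}(v)}=a,\ X_v\ge b].$$
The root is treated as having a constant parent. These bits can be generated as follows.

- $Y_{v,a,1}$ is a copy of $I_{{\rm pa}(v),a}$.
- $Y_{v,a,b+1}$ is $0$ if $Y_{v,a,b}=0$. Otherwise it is a coin of bias $\Pr[X_v\ge b+1\mid X_v\ge b,\,X_{{\rm pa}(v)}=a]$.
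- $I_{v,b}=\bigvee_a(Y_{v,a,b}\wedge\neg Y_{v,a,b+1})$, with $Y_{v,a,\ell+1}=0$. This is computed by binary gates, each of which is a node.

The result is a Boolean net of in-degree two with $O(n_0\ell^2)$ nodes. Its graph depends only on the tree and $\ell$, and its outcome is a fixed injective function of $X$. So the encoding preserves all distances, and each sample can be converted.

Apply this to Theorem 2.4 with $a=2$, with $\gamma/2$ in place of $\gamma$, and with $n_0=n/\mathrm{polylog}\,n$. After padding to $n$ nodes, we obtain the second claim.

For the first claim, group the bits introduced for each $v$ into one variable. Every net on the Boolean graph then becomes a net on a tree. Under the encoded reference, each grouped variable is a function of $(X_{{\rm pa}(v)},X_v)$, so it takes at most $\ell^2=n^{o(1)}$ values. Theorem 2.3 applies. ∎

## A Proof of Lemma 3.2

Use batches of size $m=\lceil K\sqrt D/\delta\rceil$, where the constant $K\ge1$ is chosen below. All expectations are under $P$. Put
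$$U=\langle\bar\psi,\bar\psi'\rangle,\qquad \mu=\mathrm E\psi,\qquad \Gamma=\mathrm E\psi\psi^\top,\qquad S=\mathrm E\bar\psi\bar\psi^\top=\frac\Gamma m+\Bigl(1-\frac1m\Bigr)\mu\mu^\top .$$
Then $\mathrm EU=\|\mu\|^2$ and $\mathrm EU^2=\sigma^2$, where $\sigma=\|S\|_F$.

*First case.* Here $\sigma\le\|\mu\|^2+6\delta/K$, so $\mathrm{Var}\,U=\sigma^2-\|\mu\|^4\le144\delta^2/K$. Since $0\le\mathrm EU\le9\delta$, Chebyshev's inequality gives $\Pr[|U|\ge50\delta]\le1/K$.

*Second case.* Here $\sigma\ge\|\mu\|^2\ge100\delta$. We show that $\mathrm EU^4=O(\sigma^4)$.

Let $\bar X$ be the mean of $m$ independent copies of a random vector $X$. Centering and expanding the fourth power gives, with $C_0=128$,
$$\mathrm E\|\bar X\|^4\le C_0\Bigl((\mathrm E\|\bar X\|^2)^2+m^{-3}\,\mathrm E\|X\|^4\Bigr).$$
Write $S[v]=v^\top Sv=\|S^{1/2}v\|^2$, and let $\psi,\psi'$ be independent single samples. Three applications of this inequality give
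$$\begin{aligned}
\mathrm EU^4&\le C_0\bigl(\mathrm E\,S[\bar\psi']^2+m^{-3}\,\mathrm E\langle\psi,\bar\psi'\rangle^4\bigr),\\
\mathrm E\,S[\bar\psi']^2&\le C_0\bigl(\sigma^4+m^{-3}\,\mathrm E\,S[\psi]^2\bigr),\\
\mathrm E\langle\psi,\bar\psi'\rangle^4&\le C_0\bigl(\mathrm E\,S[\psi]^2+m^{-3}\,\mathrm E\langle\psi,\psi'\rangle^4\bigr).
\end{aligned}$$
Now $\|\psi\|^2\le D/\delta\le m^2\sigma$ and $0\preceq\Gamma\preceq mS$. Consequently
$$\mathrm E\,S[\psi]^2\le m^2\sigma^2\,\mathrm{tr}(S\Gamma)\le m^3\sigma^4,\qquad \mathrm E\langle\psi,\psi'\rangle^4\le m^4\sigma^2\|\Gamma\|_F^2\le m^6\sigma^4 .$$
Hence $\mathrm EU^4\le4C_0^2\sigma^4$. By the Paley–Zygmund inequality, $|U|\ge\sigma/2\ge50\delta$ with probability at least $c_0=9/(64C_0^2)$.

Take $J=\lceil2/c_0\rceil$ repetitions and $K=6J$. In the first case, some repetition rejects with probability at most $1/6$. In the second case, none rejects with probability at most $e^{-2}<1/6$. ∎
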